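# Causal Inference of Monosynapses Without the Jitter Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric inference of a synapse from spike trains rests on a separation of timescales: the synapse is temporally precise and the background is not. Saccomano et al. [1] formalize this by making each background spike uniform on a window taken from a fixed, known grid. We ask whether identification comes from the imprecision of the background or from the grid. To separate the two, we let each background spike be an independently jittered copy of an arbitrary latent time.

Under uniform jitter the causal effect is no longer identified, and we find its sharp bounds for a flat background. Under Gaussian jitter of standard deviation $\sigma$ it is identified, and the minimax error in a recording of duration $D$ has a phase transition. The error is $D^{-1/2}\exp\{(h/\sigma+o(1))\sqrt{\log D}\}$ when the presynaptic refractory period exceeds the synaptic window, and $\exp\{-(4\gamma\sigma/\pi+o(1))\sqrt{\log D}\}$ when it is shorter. The constants $h$ and $\gamma$ are explicit. In the first regime, band-limited jitter restores the rate $D^{-1/2}$, but no one-sided jitter does.

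## 1 Introduction

A millisecond peak in the cross-correlogram of two neurons is often read as a monosynaptic connection, and stimulation experiments support that reading [2]. Common input also produces synchrony, so some assumption on the background is needed before the peak can be converted into a number of caused spikes. Saccomano et al. [1], building on [3, 4], cut time into windows of length $\Delta$ and assume that background spikes are uniform within windows, given the counts. They obtain an unbiased estimator and exact excitatory confidence intervals, however the counts are confounded with the presynaptic train.

The grid belongs to the analyst, and a circuit has no reason to respect it. Simulations with random window lengths suggest that this does little harm [1, Section 4.1], [3]. Theory has addressed neighboring questions. Tilted jitter relaxes uniformity but keeps the windows [4]. Jittering each observed spike about its own position discards the windows but gives an invalid test [5]. Neither result says what the best procedure could learn from a background that is imprecise and follows no grid.

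Outside neuroscience, the closest work is that of Eckles et al. [6] on regression discontinuity designs. They use known noise around a latent variable to build balancing weights, and note that Gaussian noise permits point identification while binomial noise does not. Our estimators use the same balancing idea. Their design has a single cutoff, whereas here a recurring random set is hidden and its geometry sets the rate. With nothing hidden, Gaussian mixture densities can be estimated within logarithmic factors of the parametric rate [7].

This study determines what remains of monosynaptic inference when the grid is removed. Theorem 1 gives the identified set under uniform jitter. Theorem 2 gives matching upper and lower bounds under Gaussian jitter, including the constants in the exponents. Theorem 3 concerns the parametric rate. The arguments follow the usual duality between linear estimators and two-point lower bounds [8].

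## 2 Preliminary considerations

An example shows what the grid excludes. Call the interval of length $\delta<\Delta$ in which a presynaptic spike can act its *synchrony region*. Lay windows of length $\Delta$ end to end, with one exception: when a window ends inside a synchrony region, start the next window at the beginning of that region. Fill each window with an independent Poisson process of rate $\beta$. One may picture a common input that fires the presynaptic cell and slightly advances the phase of a background rhythm.

Every spike is uniform on a window of length exactly $\Delta$, and there is no synapse. Yet the windows overlap only inside synchrony regions. The two trains therefore have exactly the law of a connected pair, in which a synapse injects spikes on top of a homogeneous Poisson background. No amount of observational data separates these explanations. We will see that this example is extremal.

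## 3 Monosynaptic causal inference model without a grid

### 3.1 Formulation

Let $\mathbf R$ and $\mathbf T$ be the reference and target trains. Let $\mathbf B=\mathbf T^{(\emptyset)}$ be the background, that is, the target train under the intervention $do(\mathbf R=\emptyset)$. Absorb the synaptic lag into $\mathbf R$ and put
$$S=\bigcup_{r\in\mathbf R}[r-\delta/2,\;r+\delta/2].$$
Write $N_I(\cdot)$ for the number of spikes in $I$. The causal effect of [1] in a recording of duration $D$, and the mean effect per unit time, are
$$\theta_{syn}=N_{[0,D]}(\mathbf T)-N_{[0,D]}(\mathbf B),\qquad \vartheta=\mathbb E[\theta_{syn}]/D .$$

The background arises from a locally finite multiset $\mathbf A$ of latent times, called *anchors*. Interventions on $\mathbf R$ do not change the anchors, but common causes may make $\mathbf A$ and $\mathbf R$ arbitrarily dependent.

### 3.2 Assumptions

**Assumption 1. Free jitter:** Given $(\mathbf R,\mathbf A)$, we have $\mathbf B=\{a+Z_a:a\in\mathbf A\}$. The $Z_a$ are independent copies of a variable $Z$ with known density $\kappa$ and $\mathbb E|Z|<\infty$.

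**Assumption 2. Timescale separation:** $\mathbf T\setminus S=\mathbf B\setminus S$.

**Assumption 3. Bounded background:** The law of $(\mathbf R,\mathbf A,\mathbf B,\mathbf T)$ is shift invariant, $\mathbf T$ has finite rate, and the intensity $\lambda(t)$ of $\mathbf B$ given $\mathbf R$ is at most $\bar\lambda$.

**Assumption 4. Renewal reference train:** $\mathbf R$ is a stationary renewal process of rate $\rho$. Its interspike interval $X$ has density $f$, finite variance, and $\mathbb P(X>\delta)>0$. The refractory period is $p=\operatorname{ess\,inf}X$.

We refer to these as $\mathcal A.1$–$\mathcal A.4$. Conditional uniformity is the case of $\mathcal A.1$ in which $\kappa$ is uniform on $[0,\Delta)$ and all anchors lie on a known lattice of spacing $\Delta$. Both synaptic models of [1] satisfy $\mathcal A.2$. We do not impose their convention that an added spike is discarded when its region contains a background spike. Shift invariance concerns the ensemble, so each realization may still fluctuate rapidly.

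We call $\vartheta$ *identified* if it is determined by the law of $(\mathbf R,\mathbf T)$. The minimax error is
$$\mathcal E_D=\inf_{\hat\theta}\ \sup\ \mathbb E|\hat\theta-\theta_{syn}|/D .$$
The supremum is over models satisfying $\mathcal A.1$–$\mathcal A.4$ with the given $\kappa,\delta,f$ and $\bar\lambda>0$. The estimator sees $\mathbf T\cap[0,D]$ and $\mathbf R\cap[-\delta,D+\delta]$. If $\mathcal E_D\to0$, then $\vartheta$ is identified.

### 3.3 Uniform jitter does not identify the effect

Suppose $\delta<\min(\Delta,p)$. A *slipping grid* advances in steps of $\Delta$, except that a point landing in a synchrony region is moved to an end of that region. The grid $\mathbf G^+$ always slips to the left end and $\mathbf G^-$ to the right end. Stationary versions are constructed in Appendix 4.1. Let $e_\pm$ be their mean slip distances per reference spike.

**Theorem 1.** *Let $\kappa$ be uniform on $[0,\Delta)$ and $\delta<\min(\Delta,p)$. Suppose that, given $\mathbf R$, the train $\mathbf T\setminus S$ is Poisson on $S^c$ with constant rate $\beta\in(0,\bar\lambda/2]$. Put $\vartheta_0=\operatorname{rate}(\mathbf T)-\beta$. Under $\mathcal A.1$–$\mathcal A.4$, the set of values of $\vartheta$ compatible with the law of $(\mathbf R,\mathbf T)$ is exactly*
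$$[\,\vartheta_0-\beta\rho e_+,\ \vartheta_0+\beta\rho e_-\,].$$
*Both $e_\pm$ are positive, and*
$$\Big|e_\pm-\frac{\delta^2}{2\Delta}\Big|\le\epsilon\,\frac{\delta^2}{2\Delta},\qquad \epsilon=\operatorname*{ess\,sup}_x\Big|\Delta\sum_{k\in\mathbb Z}f(x+k\Delta)-1\Big| .$$
*If $f$ is unimodal, then $\epsilon\le\Delta\sup f$. If $\mathbf T$ is Poisson given $\mathbf R$, with intensity at least $2\beta$ on $S$, then every value in the interval is attained by a synapse that only adds spikes.*

**Proof Idea:** The intensity outside $S$ fixes the anchor mass of each window that ends outside $S$. The windows of $\mathbf G^-$ pack the line and those of $\mathbf G^+$ cover it. Placing anchors on these same grids attains both bounds (see Appendix 4.1).

The estimator of [1] has mean $\vartheta_0$ per unit time here, and chance synchrony occurs at rate $\beta\rho\delta$. For a broad interspike distribution, the ambiguity on each side is thus about a fraction $\delta/(2\Delta)$ of chance synchrony. With $\delta=3$ ms and $\Delta=10$ ms this is 15%, or $0.0135$ spikes per reference spike for a 30 Hz target. It does not shrink as the recording grows.

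### 3.4 Point estimation under Gaussian jitter

The outcome depends on the shape of the jitter as well as its width. For $0<\delta<p$ define
$$h=h(\delta,p)=\frac p\pi\operatorname{arcosh}\sec\frac{\pi\delta}{2p}.$$
This tends to $\delta/2$ as $p\to\infty$ and diverges as $p\downarrow\delta$. For $p<\delta$, let $\gamma>0$ be the solution of
$$\int_0^\delta e^{\gamma x}f(x)\,dx=1 .$$

**Theorem 2.** *Let $\kappa$ be the $\mathcal N(0,\sigma^2)$ density. Under $\mathcal A.1$–$\mathcal A.4$, the following hold as $D\to\infty$.*

*(i) If $p>\delta$, then*
$$\mathcal E_D=D^{-1/2}\exp\Big\{\Big(\frac h\sigma+o(1)\Big)\sqrt{\log D}\Big\}.$$

*(ii) If $p<\delta$, then*
$$\mathcal E_D=\exp\Big\{-\Big(\frac{4\gamma\sigma}{\pi}+o(1)\Big)\sqrt{\log D}\Big\}.$$

*Both formulas remain true if the synapse is known only to add spikes, or only to delete them.*

**Proof Idea:** To the accuracy of the data, the background has bandwidth $W=\sqrt{\log D}/\sigma$. In (i), extrapolating it into $S$ amplifies noise by $e^{hW}$, and the worst case is a burst at the refractory limit. In (ii), bursts merge regions into blocks, and length $L$ has probability of order $e^{-\gamma L}$. The critical length beyond which a block can conceal background spikes is $(4/\pi)\sigma\sqrt{\log D}$ (see Appendices 4.3 and 4.4).

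The condition $p>\delta$ thus takes the place of the positivity assumption in [1]. Once synchrony regions can overlap, no estimator converges at any polynomial rate. The parameter $\sigma$ need only be a lower bound on the true jitter, since extra Gaussian jitter can be absorbed into the anchors, as in [6].

Theorem 2 describes an asymptotic limit. For a cell that rarely bursts, $\gamma\sigma$ is large and the slow rate in (ii) may not appear at realistic durations. Our estimators are obtained by duality, and we do not give an efficient algorithm for them. The boundary case $p=\delta$ is not treated.

### 3.5 No one-sided jitter recovers the parametric rate

If an anchor is an upstream event and $Z$ is a response latency, then $\kappa$ is supported on $[0,\infty)$.

**Theorem 3.** *Assume $\mathcal A.1$–$\mathcal A.4$ and $p>\delta$. Let $\hat\kappa$ be the Fourier transform of $\kappa$.*

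*(i) If $\hat\kappa$ has compact support, then $\mathcal E_D=O(D^{-1/2})$.*

*(ii) If $\hat\kappa\ne0$ almost everywhere, then $D^{1/2}\mathcal E_D\to\infty$. This includes every $\kappa$ supported on a half-line.*

*(iii) If $\kappa$ is a finite convolution of exponential densities, such as an alpha function, then $\vartheta$ is not identified.*

**Proof Idea:** Band-limited jitter can be balanced exactly by bounded weights. When almost every frequency passes, jittered anchors can imitate the indicator of $S$ arbitrarily well in mean square. Exponential filters can be inverted exactly on a smooth bump (see Appendix 4.5).

## 4 Appendix

Write $\hat g(\xi)=\int g(t)e^{-i\xi t}dt$. Let $\mathcal B_W$ be the real integrable functions with $\hat g$ supported in $[-W,W]$. Let $\chi_W$ equal $1$ on $[1-W,W-1]$, vanish outside $[-W,W]$, and be linear in between. By Cauchy–Schwarz and Plancherel,
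$$\|\varphi\|_1\le C(\|\hat\varphi\|_2+\|\hat\varphi'\|_2).\tag{1}$$
Positive constants $c,C$ may depend on fixed parameters, but not on $D$, $W$, $n$ or the realization of $\mathbf R$. In proving Theorem 2 we rescale time so that $\sigma=1$.

### 4.1 Proof of Theorem 1

**Stationary grids.** Write the regions as $[l_j,l_j+\delta]$, with $X_j=l_{j+1}-l_j$. Let $\psi_j\in[0,\Delta)$ be the distance from $l_j$ to the first grid point at or after $l_j$, before that point slips. For $\psi\le\delta$ put $m_+(\psi)=0$ and $m_-(\psi)=\delta$, and otherwise put $m_\pm(\psi)=\psi$. Then
$$\psi_{j+1}=m_\pm(\psi_j)-X_j\pmod\Delta .$$

After one step, the density of this chain lies in the closed convex hull of the translates of the density of $-X \bmod\Delta$. That set is compact in $L^1$, and the transition maps it continuously into itself. Schauder's theorem gives an invariant density. Palm inversion of the stationary sequence $(\psi_j,X_j)$ then gives a grid jointly stationary with $\mathbf R$.

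We have $e_\pm=\mathbb E|m_\pm(\psi)-\psi|$. The invariant density lies between $(1-\epsilon)/\Delta$ and $(1+\epsilon)/\Delta$, which gives the stated estimate. If $e_\pm=0$, the invariant law is unchanged by subtracting $X$. It is then uniform, because $|\hat f(\xi)|<1$ for $\xi\neq0$, and this contradicts $e_\pm=0$.

For unimodal $f$, each superlevel set is an interval. Its length differs by at most $\Delta$ from $\Delta$ times the number of points of $x+\Delta\mathbb Z$ in it. Integrating over levels gives $\epsilon\le\Delta\sup f$.

The gaps of $\mathbf G^\pm$ equal $\Delta\mp(\text{slip})$, so the rates $d_\pm$ of the grids satisfy $\Delta d_\pm=1\pm\rho e_\pm$.

**Bounds.** In any compatible model, let $\mu$ be the mean measure of $\mathbf A$ given $\mathbf R$. Then $\lambda(t)=\mu((t-\Delta,t])/\Delta$, and $\lambda=\beta$ almost everywhere off $S$.

Each $t\in\mathbf G^-$ has an interval immediately to its right that misses $S$. Taking the limit from the right gives $\mu((t-\Delta,t])=\beta\Delta$, and these windows are disjoint. Likewise, limits from the left give $\mu([t-\Delta,t))=\beta\Delta$ for $t\in\mathbf G^+$, and these windows cover $\mathbb R$. Since $\mathbf A$ and $\mathbf B$ have the same rate,
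$$\beta(1-\rho e_-)\le\operatorname{rate}(\mathbf B)\le\beta(1+\rho e_+).\tag{2}$$
This gives the bounds on $\vartheta=\operatorname{rate}(\mathbf T)-\operatorname{rate}(\mathbf B)$.

**Sharpness.** Fix $s\in[0,1]$. Place independent Poisson numbers of anchors at the grid points, with mean $s\beta\Delta$ on $\mathbf G^+$ and $(1-s)\beta\Delta$ on $\mathbf G^-$. For either grid, the windows $[t,t+\Delta)$ cover $S^c$ exactly once and $S$ at most twice. Given $\mathbf R$ and the grids, $\mathbf B$ is therefore Poisson, with intensity $\beta$ off $S$ and at most $2\beta$ on $S$. Its rate sweeps out the interval (2) as $s$ varies.

Set $\mathbf T\setminus S=\mathbf B\setminus S$, and draw $\mathbf T\cap S$ from its prescribed conditional law given $(\mathbf R,\mathbf T\setminus S)$. In the last case of the theorem, this can instead be done by adding Poisson spikes to $\mathbf B$. ∎

### 4.2 General lower and upper bounds

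From now on $\beta=\bar\lambda/2$.

**Lemma 1.** *Let $v(t)$ be a function of $\mathbf R-t$ with $|v|\le\beta$, and let $u=v*\kappa$. Put*
$$Y=\frac1D\int_{S\cap[0,D]}u,\qquad K=\frac1\beta\int_{[0,D]\setminus S}u^2 .$$
*Then $\mathcal E_D\ge(4e)^{-1}\mathbb E[|Y|\mathbb 1\{K\le1\}]-(\bar\lambda/D)^{1/2}$, even if the synapse is known only to add spikes or only to delete them.*

*Proof.* Consider two models in which, given $\mathbf R$, the anchors are Poisson with intensities $\beta$ and $\beta+v$. The backgrounds are Poisson with intensities $\beta$ and $\beta+u$. In both, let the synapse add Poisson spikes that bring the intensity on $S$ to $\bar\lambda$. Alternatively, let it delete all spikes in $S$. Given $\mathbf R$, the divergence between the two laws of $\mathbf T\cap[0,D]$ is at most $K$, since $x\log x-x+1\le(x-1)^2$.

Estimating $\theta_{syn}$ is equivalent to estimating $N_{S\cap[0,D]}(\mathbf B)$. This count has mean absolute deviation at most $(\bar\lambda D)^{1/2}$ about its conditional mean, and the two conditional means differ by $DY$. Two laws with divergence at most $K$ satisfy $\int\min(dP_0,dP_1)\ge e^{-K}/2$ [9, Lemma 2.6]. So the two conditional errors in estimating those means sum to at least $D|Y|e^{-K}/2$. Average over $\mathbf R$. ∎

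**Lemma 2.** *Let $F$ be compact and $\pi_F=\mathbb P(F\subset S)$. Let $\varphi\in L^1$ be real, with $\int\varphi=1$ and $\int_{F^c}|\varphi*\kappa|\le\omega$. Then*
$$\mathcal E_D\ge\frac{\varepsilon(\pi_F-\omega)}{4e}-\Big(\frac{\bar\lambda}D\Big)^{1/2},\qquad \varepsilon=\min\Big\{\frac\beta{\|\varphi\|_1},\frac{(\beta/D)^{1/2}}\omega\Big\}.$$

*Proof.* Apply Lemma 1 to $v(t)=\varepsilon\int\varphi(t-x)\mathbb 1\{x+F\subset S\}\,dx$. If $t\notin S$ and $x+F\subset S$, then $t-x\notin F$. Hence $|u|\le\varepsilon\omega$ off $S$, and $K\le1$. Also $\mathbb Eu(0)=\varepsilon\pi_F$, so $\mathbb EY\ge\varepsilon(\pi_F-\omega)$. ∎

Our estimators have the form $\hat\theta=N_{[0,D]}(\mathbf T)-\sum_{t\in\mathbf T}w(t)$, where $w$ depends only on the observed part of $\mathbf R$ and vanishes outside $[0,D]\setminus S$. By $\mathcal A.2$,
$$\hat\theta-\theta_{syn}=\sum_{b\in\mathbf B}(\mathbb 1_{[0,D]}-w)(b).\tag{3}$$

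**Lemma 3.** *Let $y$ be a function determined by $\mathbf R$. Suppose that $\|y\|_2\le M$ and $|\int y(t)\kappa(t-a)dt|\le z(a)$ for all $a$, with $M$ and $z$ deterministic. Then*
$$\mathbb E\Big|\sum_{b\in\mathbf B}y(b)\Big|\le\bar\lambda^{1/2}M+\bar\lambda\int z .$$

*Proof.* Given $(\mathbf R,\mathbf A)$, the terms are independent. The conditional variance has expectation at most $\mathbb E\sum_b y(b)^2\le\bar\lambda M^2$. The conditional mean is bounded in modulus by $\sum_{a\in\mathbf A}z(a)$, and $\mathbf A$ is stationary with rate at most $\bar\lambda$. ∎

### 4.3 Proof of Theorem 2(i)

The next lemma is a case of Levin's extremal problem, solved by Fryntov [10] and Baernstein [11]. We include a short proof for this case.

**Lemma 4.** *Let $0<\delta<p$, and let $R$ be a finite set with gaps at least $p$. Put $E=\{t:\operatorname{dist}(t,R)\ge\delta/2\}$. Every $g\in\mathcal B_W$ satisfies $\sup_{\mathbb R}|g|\le e^{h(\delta,p)W}\sup_E|g|$.*

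*Proof.* Normalize so that $|g|\le1$ on $E$. Extend $g$ to an entire function and let $U=\log^+|g|$. Then $U$ is subharmonic and $U(x+iy)\le W|y|+O(1)$. By the Riemann–Lebesgue lemma, $U$ has compact support in each closed horizontal strip. Define
$$V(x+iy)=\max\{U(t+iy):\operatorname{dist}(t,R)\ge\operatorname{dist}(x,p\mathbb Z)\}.$$
The sets $\{t:\operatorname{dist}(t,R)\ge d\}$ vary continuously in the Hausdorff metric for $0\le d\le p/2$, so $V$ is continuous. It is $p$-periodic and vanishes on $E^*=\{x\in\mathbb R:\operatorname{dist}(x,p\mathbb Z)\ge\delta/2\}$. Also $V(0)=\max_{\mathbb R}U$.

Let $t$ attain the maximum at $x+iy$. For one choice of sign,
$$\operatorname{dist}(t\pm s,R)\ge\operatorname{dist}(x+s,p\mathbb Z)\quad\text{for all small real }s.$$
This is immediate if the inequality is strict at $s=0$, or if $\operatorname{dist}(x,p\mathbb Z)=p/2$. Otherwise $t$ has a unique nearest point in $R$, and one sign makes the two sides equal. Near each point, $V$ therefore dominates a translate or reflection of $U$, with equality at that point. Hence $V$ is subharmonic.

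Let $M(z)$ be the Green function $\log|\zeta+\sqrt{\zeta^2-1}|\ge0$ of $[-1,1]$, evaluated at $\zeta=\sec(\pi\delta/2p)\cos(\pi z/p)$. It is continuous, $p$-periodic, zero on $E^*$, harmonic elsewhere, and equal to $\pi|y|/p+O(1)$. For $W'>W$, the periodic function $V-W'(p/\pi)M$ tends to $-\infty$ as $|y|\to\infty$. By the maximum principle it is nonpositive. Evaluate at $0$ and let $W'\downarrow W$. ∎

**Lemma 5.** *For $W\ge1$ and $R$ as in Lemma 4, there is a function $w$, depending measurably on $R$, that vanishes within $\delta/2$ of $R$ and satisfies*
$$|w|\le CWe^{hW},\qquad \int wg=\int g\quad\text{for all }g\in\mathcal B_W .$$

*Proof.* Put $\eta=(p-\delta)/(8W)$, and round $R$ to the nearest points of $\eta\mathbb Z$ to obtain $R'$. Let
$$S'=\{t:\operatorname{dist}(t,R')\le(\delta+\eta)/2\},\qquad E'=\{t:\operatorname{dist}(t,R')\ge(\delta+3\eta)/2\}.$$
Let $G(t)$ be the average of $g$ over $(t-\eta,t+\eta)$. For $t\in E'$ this interval misses $S'$.

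Fix $x$ and apply Lemma 4, with parameters $\delta+3\eta$ and $p-\eta$, to $t\mapsto G(t)\sin^2(t-x)/(t-x)^2$, which lies in $\mathcal B_{W+2}$. Since $h(\delta+3\eta,p-\eta)\le h+C/W$,
$$|G(x)|\le Ce^{hW}\sup_{t\in E'}\frac{|G(t)|}{1+(t-x)^2}\le CWe^{hW}\int_{\mathbb R\setminus S'}\frac{|g(t)|\,dt}{1+(t-x)^2}.$$
Integrating in $x$ gives $|\int g|=|\int G|\le CWe^{hW}\int_{\mathbb R\setminus S'}|g|$. The Hahn–Banach theorem supplies $w\in L^\infty(\mathbb R\setminus S')$. It depends only on $R'$, which takes countably many values. ∎

**Upper bound.** For a general $\kappa$, let $d(W)$ be its $L^1$ distance from $\mathcal B_W$. Take $w$ from Lemma 5 for $\mathbf R\cap[-\delta,D+\delta]$, and use the weight $w\mathbb 1_{[0,D]}$ in (3). Lemma 3 applies to $y=(1-w)\mathbb 1_{[0,D]}$, with $M=CWe^{hW}\sqrt D$ and
$$z(a)=CWe^{hW}\times\begin{cases}d(W)+\mathbb P(a+Z\notin[0,D]),&a\in[0,D],\\ \mathbb P(a+Z\in[0,D]),&a\notin[0,D].\end{cases}$$
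The two probability terms integrate to at most $2\mathbb E|Z|$. For $D\ge1$, therefore,
$$\mathcal E_D\le CWe^{hW}\big(D^{-1/2}+d(W)\big).\tag{4}$$
For the Gaussian, applying (1) to $\hat\kappa(1-\chi_W)$ gives $d(W)\le CWe^{-(W-1)^2/2}$. Take $W=1+\sqrt{\log D}$.

**Lower bound.** Fix $0<\delta'<\delta$ and $0<\eta<1$. Put $\alpha=\operatorname{arcosh}\sec(\pi\delta'/2p)$ and
$$F=\{t:\operatorname{dist}(t,p\mathbb Z)\le\delta'/2,\ |t|\le e^{2\alpha}/\eta\}.$$
Any fixed number of consecutive interspike intervals are arbitrarily close to $p$ with positive probability, so $\pi_F>0$. For $n\ge2$, with $T_n$ the Chebyshev polynomial, define
$$G(t)=\Big(\frac{T_n(\cosh\alpha\,\cos(\pi t/p))}{\cosh n\alpha}\Big)^2\Big(\frac{\sin\eta t}{\eta t}\Big)^{2n}.$$
Then $G\in\mathcal B_W$ for $W=2n(\pi/p+\eta)$. Also $G(0)=1$ and $0\le G\le\min\{1,(\eta t)^{-2}\}$. Bernstein's inequality $|G'|\le W$ gives $\int G\ge1/W$.

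Off $F$, either the argument of $T_n$ lies in $[-1,1]$ or $|\eta t|>e^{2\alpha}$. In both cases
$$G(t)\le4e^{-2n\alpha}\min\{1,(\eta t)^{-2}\}.$$
Define $\varphi$ by $\hat\varphi=e^{\xi^2/2}\hat G/\int G$. Lemma 2 applies with $\omega=CWe^{-2n\alpha}$, and (1) gives $\|\varphi\|_1\le CW^2e^{W^2/2}$.

Choose the largest $n$ with $W\le(1-\eta)\sqrt{\log D}$. For large $D$ the second term in the definition of $\varepsilon$ is the smaller one, and $\omega\to0$. Thus
$$\mathcal E_D\ge cW^{-1}D^{-1/2}\exp\Big\{\frac{\alpha W}{\pi/p+\eta}\Big\}.$$
Letting $\eta\downarrow0$ and $\delta'\uparrow\delta$ gives the constant $h$. ∎

### 4.4 Proof of Theorem 2(ii)

Put $\Omega_W(\xi)=\min(\xi^2,W^2)/2$. The constant in the theorem comes from
$$\frac1\pi\int_{\mathbb R}\frac{\Omega_W(\xi)}{\xi^2}\,d\xi=\frac{2W}\pi.\tag{5}$$

#### Lower bound

We build a hidden bump from a product of Dolph–Chebyshev type windows. Let $k_s(\xi)=s-\sqrt{(s^2-\xi^2)_+}$. Differentiation in $\xi$ shows that
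$$\Omega_1(\xi)=\int_0^1k_s(\xi)\,\frac{2s\,ds}{\pi\sqrt{1-s^2}},$$
and the mixing measure has mass $2/\pi$.

We discretize this identity. Since $k_s/s$ is nonincreasing in $s$, we have $k_s\le(s/s')k_{s'}$ for $s\ge s'$. For $s\le s_0$ we have $k_s\le\min(s^2,\xi^2)/s\le(2s_0/s)k_{s_0}$. Fix $\eta>0$. Taking $s_0$ small and a fine partition of $[s_0,1]$ gives finitely many $m_j,s_j>0$ with
$$\sum_jm_j\le\frac2\pi+\eta,\qquad\sum_jm_jk_{s_j}\ge\Omega_1 .$$

Define the even entire function
$$\Psi(\xi)=\prod_j\frac{\cos\big(m_jW\sqrt{\xi^2-s_j^2W^2}\big)}{\cosh(m_js_jW^2)} .$$
It has exponential type at most $(2/\pi+\eta)W$, and $\Psi(0)=1$. On $\mathbb R$, the $j$th factor is bounded by $2\exp\{-m_jW^2k_{s_j}(\xi/W)\}$. Its derivative is bounded by $m_j^2W^2|\xi|$ times the same quantity. Hence
$$|\Psi|\le Ce^{-\Omega_W},\qquad|\Psi'|\le CW^2|\xi|e^{-\Omega_W}.$$

Fix a smooth even probability density $g_*$ supported in $[-1,1]$. By the Paley–Wiener theorem, the function $g_0$ with $\hat g_0=\Psi\hat g_*$ is supported in $F=[-\ell,\ell]$, where $\ell=(2/\pi+\eta)W+1$. Define $\hat\varphi=\hat g_0\chi_We^{\xi^2/2}$. Then $\int\varphi=1$, and (1) gives
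$$\|\varphi\|_1\le CW^2,\qquad\|\varphi*\kappa-g_0\|_1\le CW^2e^{-(W-1)^2/2}=:\omega .$$

The time from a spike to the start of the next interspike interval longer than $\delta$ is the lifetime of a terminating renewal process. Its tail at $x$ is asymptotic to $ce^{-\gamma x}$ [12, XI.6]. Starting from the first spike in $[-\ell-1,-\ell]$, when there is one, gives $\pi_F\ge ce^{-2\gamma\ell}$.

Take $W=(1+\eta)\sqrt{\log D}$, so that $\omega\sqrt D\to0$. Lemma 2 gives $\mathcal E_D\ge cW^{-2}e^{-2\gamma\ell}$ for large $D$. Letting $\eta\downarrow0$ proves the lower bound.

#### Upper bound

We first show that a set of smaller total length cannot conceal a Gaussian mixture, however it is split into pieces. The proof uses a rational change of variable of the kind introduced by Boole.

**Lemma 6.** *For each $\eta\in(0,1)$ there is $c>0$ with the following property. Let $H$ be a finite union of intervals with $|H|\le(4/\pi-\eta)W$. Let $g=\nu*\kappa$, where $\kappa$ is standard Gaussian and $\nu$ is a finite signed measure with total variation $\|\nu\|$. Then*
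$$\Big|\int_Hg\Big|\le2e^{-cW^2}\max\Big\{\|\nu\|,\ e^{W^2/2}\int_{H^c}|g|\Big\}.$$

*Proof.* Normalize the maximum to $1$. Let $H$ have components $(a_j,b_j)$ and total length $2\ell>0$. Put
$$Q(z)=\prod_j\frac{z-b_j}{z-a_j}=\exp\int_H\frac{dt}{t-z},\qquad\Theta=\ell\,\frac{1+Q}{1-Q}.$$
For $\operatorname{Im}z>0$ the argument of $Q$ lies in $(0,\pi)$. So $\Theta$ is a real rational function mapping the upper half-plane into itself, and $\Theta(z)/z\to1$ at infinity. Such a function has the form $z+c_0-\sum_i c_i/(z-x_i)$, with $c_0,x_i$ real and $c_i>0$. Hence $\operatorname{Im}\Theta(z)\ge\operatorname{Im}z$. On $H$ we have $Q\le0$, so $|\Theta|\le\ell$.

For $\xi>0$, shifting the contour to $\mathbb R+i\xi$ gives
$$\Big|\int\kappa(t-a)e^{i\xi\Theta(t)}dt\Big|\le e^{\xi^2/2}e^{-\xi^2}=e^{-\xi^2/2}.$$
The real poles do not obstruct the shift, because $|e^{i\xi\Theta}|\le1$ in the upper half-plane. Conjugation gives the same bound for $\xi<0$.

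The entire function $\Phi(\zeta)=\int_Hg(t)e^{i\zeta\Theta(t)}dt$ therefore has type at most $\ell$, and on $\mathbb R$ it satisfies
$$|\Phi(\xi)|\le e^{-\xi^2/2}+e^{-W^2/2}\le2e^{-\Omega_W(\xi)}.$$
The Poisson inequality for functions of exponential type bounded on $\mathbb R$ [13, Section 6.5] gives, for nonreal $\zeta$,
$$\log|\Phi(\zeta)|\le\log2+|\operatorname{Im}\zeta|\Big(\ell-\frac1\pi\int\frac{\Omega_W(\xi)}{|\xi-\zeta|^2}\,d\xi\Big).$$

On $|\zeta|=rW$ we have $|\xi-\zeta|\le|\xi|+rW$. By (5), scaling and monotone convergence, there is $r=r(\eta)>0$ for which the subtracted term is at least $(2/\pi-\eta/4)W$. The bracket is then at most $-\eta W/4$. Averaging over the circle gives $\log|\Phi(0)|\le\log2-\eta rW^2/(2\pi)$. ∎

Now fix $\eta\in(0,1)$, $\gamma'\in(0,\gamma)$ and $s\ge1$. Put $W=\sqrt{\log D}$ and $s'=s/\sqrt{1+s^2}$. Write $\kappa_s$ for the $\mathcal N(0,s^2)$ density.

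**Step 1: Most locations are good.** Choose $\iota>0$ with $\int_0^{\delta+2\iota}e^{\gamma'x}f(x)dx<1$. Divide $\mathbb R$ into *slots* of length $\iota$. Call a slot *free* if it misses $S$, and *remote* if it is farther than $L$ from every free slot. The constant $L>2(\delta+2\iota)$ is chosen below.

Let $U_x$ be the union of the slots within $2sW$ of the slot containing $x$. Let $H_x$ be the union of the remote slots in $U_x$. Call $x$ *good* if
$$3sW\le x\le D-3sW\quad\text{and}\quad|H_x|\le(4/\pi-\eta)s'W .$$
For large $D$, goodness is determined by the observed part of $\mathbf R$.

Call an interspike interval *long* if it exceeds $\delta+2\iota$. Every point of a long interval is within $\delta+2\iota$ of a free slot. Remote slots are therefore farther than $L/2$ from all long intervals.

Let $\Lambda_1$ be the time from the first spike after the left end of $U_x$ to the start of the next long interval. Let $\Lambda_2,\Lambda_3,\dots$ be the lengths of the stretches separating the subsequent long intervals. These variables are i.i.d., and summing a geometric series shows that $\mathbb Ee^{\gamma'\Lambda_1}<\infty$. Moreover,
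$$|H_x|\le\delta+2\iota+\sum_{i\le1+|U_x|/\delta}\Lambda_i\mathbb 1\{\Lambda_i>L/2\}.$$
Choose $L$ so that $\log\mathbb E\exp(\gamma'\Lambda_1\mathbb 1\{\Lambda_1>L/2\})\le\eta\delta/(4s)$. Since $|U_x|\le4sW+C$, Markov's inequality gives
$$\mathbb P\big(|H_x|>(4/\pi-\eta)s'W\big)\le C\exp\{-[\gamma'(4/\pi-\eta)s'-\eta]W\}.\tag{6}$$

**Step 2: Local weights.** Let $x$ be good. Let $E_x$ consist of $\mathbb R\setminus U_x$ and the free slots in $U_x$. For $g=\nu*\kappa_{s'}$, Fourier inversion gives $|g^{(n)}|\le C^nn^{n/2}\|\nu\|$. On an interval of length $L+2\iota$, the function $g$ is thus within $(C/\sqrt n)^n\|\nu\|$ of a Taylor polynomial $P$ of degree less than $n$.

For slots $I,I'$ in that interval, the Chebyshev and Markov inequalities for polynomials give $\int_I|P|\le C^n\int_{I'}|P|$. Take $n=\lceil2W^2/\log W\rceil$, so that $C^n=D^{o(1)}$ and $n^{-n/2}=D^{-2+o(1)}$. Each of the $O(W)$ non-remote slots of $U_x$ is within $L$ of a slot in $E_x$. Summing over them,
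$$\int_{H_x^c}|g|\le D^{o(1)}\int_{E_x}|g|+D^{-1}\|\nu\| .$$
Combine this with Lemma 6, rescaled by $s'$. For some $c\in(0,1/2)$ and all large $D$,
$$\Big|\int g\Big|\le D^{1/2-c}\int_{E_x}|g|+D^{-c}\|\nu\| .$$

Regard the right side as a norm on the direct sum of $L^1(E_x)$ and the finite signed measures. Extend the functional $(g|_{E_x},\nu)\mapsto\int g$ to that space by Hahn–Banach. Its first component is a function $w_x$ vanishing off $E_x$. Taking $\nu$ to be a point mass gives
$$|w_x|\le D^{1/2-c},\qquad\sup_m\Big|\int w_x(t)\kappa_{s'}(t-m)\,dt-1\Big|\le D^{-c}.\tag{7}$$
We choose $w_x$ as a function of $E_x$, which takes countably many values.

**Step 3: Assembling the estimator.** Define
$$w(t)=\mathbb 1\{t\in[0,D]\setminus S\}\int_{x\text{ good}}w_x(t)\kappa_s(t-x)\,dx,\qquad J(t)=\int_{x\text{ good}}\kappa_s(t-x)\,dx .$$
The indicator only removes contributions with $|t-x|>2sW$. For some $m=m(a,x)$,
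$$\kappa_s(t-x)\kappa(t-a)=\kappa_{\sqrt{1+s^2}}(x-a)\,\kappa_{s'}(t-m).$$
By (7) and $\int J^2\le D$, Lemma 3 applies to $y=J-w$ with $M=2D^{1-c}$ and
$$z(a)=\int_0^D\Big[D^{-c}\kappa_{\sqrt{1+s^2}}(x-a)+D^{1/2}\int_{|t-x|>2sW}\kappa_s(t-x)\kappa(t-a)\,dt\Big]dx .$$
Here $\int z\le D^{1-c}+D^{3/2}e^{-2W^2}=O(D^{1-c})$.

The rest of the error (3) is $\sum_b(\mathbb 1_{[0,D]}-J)(b)$. By $\mathcal A.3$, its mean modulus is at most
$$\bar\lambda\,\mathbb E\|\mathbb 1_{[0,D]}-J\|_1\le\bar\lambda\big(2s+\mathbb E\,|\{x\in[0,D]:x\text{ not good}\}|\big).$$
Thus $\mathcal E_D$ is at most a constant times the right side of (6), plus $O(D^{-c})$. Letting $\eta\downarrow0$, $\gamma'\uparrow\gamma$ and $s\to\infty$ gives the constant $4\gamma/\pi$. ∎

### 4.5 Proof of Theorem 3

**(i)** Use (4) with a fixed $W$ for which $d(W)=0$.

**(ii)** A density on a half-line has a transform that extends to a nonzero bounded analytic function in a half-plane. The transform is therefore nonzero almost everywhere.

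A stationary renewal process has spectral density $(\rho/2\pi)(1-|\hat f|^2)/|1-\hat f|^2$ [14, Section 8.2]. This is bounded near zero because $X$ has finite variance, and elsewhere because $X$ has a density. Hence
$$\mathbb E\Big(\sum_{r\in\mathbf R}y(t-r)\Big)^2\le C\|y\|_2^2\quad\text{for }y\in L^1\cap L^2\text{ with }\int y=0 .$$

Since $\hat\kappa\ne0$ almost everywhere, convolution with $\kappa$ has dense range in $L^2$. So $\varphi*\kappa$ can approximate $\mathbb 1_{[-\delta/2,\delta/2]}$ in $L^2$, with $\varphi$ continuous and compactly supported. Adding a wide, low bump arranges $\int\varphi=\delta$. The synchrony regions are disjoint, so for any $\eta\in(0,1)$ we can make $U(t)=\sum_r(\varphi*\kappa)(t-r)$ satisfy $\mathbb E(U(0)-\mathbb 1_S(0))^2\le\eta^2$.

Fix $L>0$ and put $v(t)=LD^{-1/2}\sum_r\varphi(t-r)$. Since $p>0$, we have $|v|\le\beta$ for large $D$. In Lemma 1,
$$\mathbb EY\ge LD^{-1/2}(\rho\delta-\eta),\qquad\mathbb EY^2\le4L^2/D,\qquad\mathbb EK\le L^2\eta^2/\beta .$$
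By the Cauchy–Schwarz and Markov inequalities, $\mathbb E[|Y|\mathbb 1\{K\le1\}]\ge\mathbb EY-(\mathbb EY^2\,\mathbb EK)^{1/2}$. Letting $D\to\infty$ and then $\eta\downarrow0$ gives
$$\liminf_{D\to\infty} D^{1/2}\mathcal E_D\ge L\rho\delta/(4e)-\bar\lambda^{1/2},$$
and $L$ is arbitrary.

**(iii)** Let $\tau_1,\dots,\tau_k$ be the time constants, and let $g$ be a smooth probability density supported in $F=[-\delta/4,\delta/4]$. Then $\varphi=\prod_i(1+\tau_i\,d/dt)g$ satisfies $\varphi*\kappa=g$. The construction in Lemma 2, with $\omega=0$ and $\varepsilon=\beta/\|\varphi\|_1$, has $u=0$ off $S$. Its two models have the same law of $(\mathbf R,\mathbf T)$, while their values of $\vartheta$ differ by $\varepsilon\pi_F>0$. ∎
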